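# A HYBRID TSENG ALGORITHM WITH OPTIMAL DUAL GAP RATE FOR COMMON SOLUTIONS OF MONOTONE INCLUSION AND PSEUDOMONOTONE VARIATIONAL INEQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

*We study a monotone inclusion and a variational inequality that have a common solution in a real Hilbert space. The single-valued operators are Lipschitz continuous, and the operator of the variational inequality is pseudomonotone on the whole space. No weak continuity is assumed. We construct a hybrid Tseng algorithm that converges in norm to the nearest common solution. After $N$ operator and resolvent evaluations, the residual of the inclusion and the restricted dual gap of the variational inequality are $O(N^{-1/3})$, independently of the dimension. Auxiliary quadratic programs over the feasible set are not counted. In $\ell^2$, no deterministic or randomized method has a better worst-case order for this pair of errors. We also show that a recent weak convergence theorem of Guan, Tang and Xie, stated under the same hypotheses, fails without a further assumption.*

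**Keywords:** Tseng splitting, monotone inclusion, pseudomonotone variational inequality, dual gap, oracle complexity

**MSC2020:** 47H05, 47J20, 47J25, 65K15, 90C60.

## 1. Introduction

In what follows, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. We write $P_C$ for the metric projection onto $C$ and $N_C$ for its normal cone. Norm and weak convergence are denoted by $\to$ and $\rightharpoonup$. A mapping $F:H\to H$ is

(a) *monotone* if $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y\in H$;

(b) *pseudomonotone* if $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$ for all $x,y\in H$.

The product of a monotone mapping and a positive scalar function is always pseudomonotone.

The variational inequality problem asks for $x\in C$ with
$$\langle Fx,v-x\rangle\ge0\qquad\forall v\in C.\tag{1}$$
For $A:H\to H$ and $B:H\to2^H$, the inclusion problem asks for $x\in H$ with
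$$0\in(A+B)x.\tag{2}$$
Their solution sets are $VI(C,F)$ and $\Omega$. We look for a point of $S:=\Omega\cap VI(C,F)$.

Tseng [1] solved (2), for monotone Lipschitz $A$ and maximally monotone $B$, by the iteration
$$y_n=(I+\lambda_nB)^{-1}(u_n-\lambda_nAu_n),\qquad u_{n+1}=y_n-\lambda_n(Ay_n-Au_n).$$
Inkrong and Cholamjiak [2] studied a version with two inertial terms and adaptive steps. Guan, Tang and Xie [3] then proposed to average two Tseng steps:
$$\begin{aligned}
w_n&=u_n+\alpha_n(u_n-u_{n-1})+\beta_n(u_{n-1}-u_{n-2}),\\
y_n&=(I+\lambda_nB)^{-1}(w_n-\lambda_nAw_n),\qquad z_n=P_C(w_n-\xi_nFw_n),\\
u_{n+1}&=\theta_n[y_n-\lambda_n(Ay_n-Aw_n)]+(1-\theta_n)[z_n-\xi_n(Fz_n-Fw_n)].
\end{aligned}\tag{3}$$
Here $\alpha_n,\beta_n>0$ are summable, $\theta_n\in(0,1)$ stays away from $0$ and $1$, and $\lambda_n,\xi_n>0$ are adaptive steps with $\{\xi_n\}$ nonincreasing. Theorem 3.1 of [3] asserts weak convergence to a point of $S$ for every pseudomonotone Lipschitz $F$, provided $S\neq\emptyset$. The last part of its proof uses monotonicity of $F$, and Proposition 3.1 below shows that the assertion fails in the stated generality.

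Related results for (1) assume that $F$ is sequentially weakly continuous [4, 5], or that $\|F(\cdot)\|$ is sequentially weakly lower semicontinuous [6]. Hypotheses of this kind can be avoided by storing every separating half-space, as in Bauschke, Chen and Wang [7]. That argument does not estimate the gap defined below.

Concerning rates, Dang and Lan [8] obtained the order $N^{-1/2}$ for the projection residual of (1). For pseudomonotone operators this residual can be misleading: in Proposition 3.1 it tends to zero, although no weak cluster point solves (1). We therefore use the restricted dual gap [9]. For a starting point $u_0\in C$ and $R>0$, put
$$\begin{aligned}
\operatorname{Gap}_R(x)&=\sup\{\langle Fv,x-v\rangle:\ v\in C,\ \|v-u_0\|\le R\},\\
\operatorname{Res}(x)&=\|x-(I+A+B)^{-1}x\|,\\
\operatorname{Err}_R(x)&=\max\{\operatorname{Res}(x),\operatorname{Gap}_R(x)\}.
\end{aligned}$$
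If $x_k\in C$ and $\operatorname{Err}_R(x_k)\to0$ for all large $R$, then every weak cluster point of $\{x_k\}$ lies in $S$, by Lemmas 2.1 and 2.2.

For a single monotone Lipschitz variational inequality, the dual gap can be reduced at the rate $1/N$ [9, 10]. The proofs use $\langle Fv,x-v\rangle\le\langle Fx,x-v\rangle$, which pseudomonotonicity does not provide. Cutting plane methods such as [11] treat pseudomonotone operators, but their bounds depend on the dimension. We know of no earlier dimension-free rate for the dual gap under pseudomonotonicity and Lipschitz continuity alone.

Under the hypotheses of [3], we obtain norm convergence together with the rate $\operatorname{Err}_R=O(N^{-1/3})$ (Theorem 3.1). We then prove that this order is optimal in the number of operator evaluations (Theorem 3.2).

Several of our tools are classical. The outer projection is Haugazeau's; see [12]. Inner procedures that search for a separating half-space appear in Konnov's combined relaxation methods [13]. Our inner iteration is a form of Shor's space dilation [14], close to the online Newton step [15] and the subgradient ellipsoid method [16]. The lower bound uses the Nemirovski–Yudin maximum function [17], smoothed in the spirit of [18]. The new ingredients are the geometric estimate of Lemma 3.1, its use at several scales, and the operator constructed in Theorem 3.2.

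## 2. Preliminaries

For a bounded self-adjoint operator $V$ with $V\ge cI$ for some $c>0$, put $\|x\|_V^2=\langle Vx,x\rangle$. The operator $x\mapsto\langle g,x\rangle g$ is denoted by $g\otimes g$. We need four known facts.

**Lemma 2.1.** ([12]) *Let $A:H\to H$ be monotone and Lipschitz continuous, and let $B$ be maximally monotone. Then $A+B$ is maximally monotone and $\Omega$ is closed and convex. Both $J=(I+A+B)^{-1}$ and $I-J$ are nonexpansive on $H$. If $x_k\rightharpoonup x$ and $x_k-Jx_k\to0$, then $x\in\Omega$.*

**Lemma 2.2.** ([19]) *Let $F$ be continuous and pseudomonotone. A point $x\in C$ solves (1) if and only if $\langle Fv,x-v\rangle\le0$ for all $v\in C$. In particular, $VI(C,F)$ is closed and convex.*

**Lemma 2.3.** ([20]) *A nonexpansive mapping from a subset of $\mathbb R^m$ into $\mathbb R^m$ has a nonexpansive extension to $\mathbb R^m$.*

**Lemma 2.4.** ([21]) *There are intersecting closed convex sets $K_1,K_2\subset\ell^2$ and a point $\bar x$ such that the sequence $(\frac12P_{K_1}+\frac12P_{K_2})^n\bar x$ does not converge in norm.*

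## 3. Main results

We keep the three assumptions of [3].

**(C1)** $A:H\to H$ is monotone and $L_1$-Lipschitz continuous, and $B:H\to2^H$ is maximally monotone.

**(C2)** $F:H\to H$ is pseudomonotone and $L_2$-Lipschitz continuous, with $L_2>0$.

**(C3)** $S=\Omega\cap VI(C,F)\ne\emptyset$.

The following procedure uses at most $T$ values of $F$. It tries to show that no solution of (1) lies within distance $\delta$ of $x$.

**Procedure** $\operatorname{Cut}(x,\delta,T)$. Given $x\in C$, $\delta>0$ and an integer $T\ge1$, put
$$\gamma=\frac{\delta}{\sqrt T},\qquad\beta=\frac1{3\sqrt T},\qquad z_1=x,\qquad V_1=I.$$
For $t=1,\dots,T$, evaluate $Fz_t$. If $Fz_t=0$, leave the loop. Otherwise set
$$g_t=\frac{Fz_t}{\|Fz_t\|_{V_t^{-1}}},\qquad V_{t+1}=V_t+\beta\,g_t\otimes g_t,$$
$$z_{t+1}=\operatorname*{argmin}_{z\in C}\big\|z-(z_t-\gamma V_{t+1}^{-1}g_t)\big\|_{V_{t+1}}.$$
Return the set
$$K=\{u\in C:\ \langle Fz_t,u-z_t\rangle\le0\text{ for every evaluated point }z_t\}.$$

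By Lemma 2.2, $K$ contains $VI(C,F)$.

**Algorithm 1.** Choose $u_0\in C$, and put $\lambda=1$ and $n=k=0$.

**Step 1.** Put $\varepsilon=2^{-k}$ and compute $y=(I+\lambda B)^{-1}(u_n-\lambda Au_n)$. As long as
$$\lambda\|Au_n-Ay\|>\tfrac12\|u_n-y\|,$$
halve $\lambda$ and recompute $y$. Put $h=u_n-y-\lambda(Au_n-Ay)$. If $\|u_n-y\|>3\varepsilon$, set
$$C_n=\{u\in C:\langle h,u-y\rangle\le0\}$$
and go to Step 3.

**Step 2.** For $\delta=\varepsilon,2\varepsilon,4\varepsilon,\dots,1$ in this order, compute $K=\operatorname{Cut}(u_n,\delta,\delta/\varepsilon^2)$. As soon as $\operatorname{dist}(u_n,K)>\delta$, set $C_n=K$ and go to Step 3. If this happens for no $\delta$, **output** $x_k=u_n$, increase $k$ by one and return to Step 1.

**Step 3.** Compute
$$Q_n=\{u\in H:\langle u_0-u_n,u-u_n\rangle\le0\},\qquad u_{n+1}=P_{C_n\cap Q_n}u_0.$$
Increase $n$ by one and return to Step 1.

The algorithm uses neither the Lipschitz constants nor a bound on the solutions.

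Our first lemma shows that a positive dual gap at $x$ forces all nearby vectors $-Fz$ to point towards one feasible point. The margin is larger outside a fixed subspace of dimension at most two.

**Lemma 3.1.** *Assume (C2). Let $x,v\in C$ satisfy $\|x-v\|\le r$ and $\Gamma:=\langle Fv,x-v\rangle>0$. Let $M\ge\max\{L_2r,\|Fv\|\}$, and put*
$$D=\frac{\Gamma}{\|Fv\|},\qquad a=\frac{\Gamma}{12M},\qquad b=a\sqrt{\frac rD}.$$
*Then there are a point $q\in[x,v]$ and a subspace $E$ of dimension one or two such that*
$$Fz\ne0\quad\text{and}\quad\langle Fz,z-q\rangle\ge a\|Fz\|+b\operatorname{dist}(Fz,E)\tag{4}$$
*whenever $\|z-x\|\le D/6$.*

*Proof.* Put $\rho=\|Fv\|$, $e=Fv/\rho$ and $s=\rho/(4M)$. Then
$$s\le\tfrac14,\qquad D\le r,\qquad sD=3a,\qquad L_2sr\le\rho/4.$$
Fix $z$ with $\|z-x\|\le D/6$. We have $\langle Fv,z-v\rangle\ge5\Gamma/6$. If $Fz=0$, pseudomonotonicity would give $\langle Fv,v-z\rangle\ge0$. Hence $Fz\ne0$.

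First let $\|h\|\le3a$. Since $3a\le D/4$, we have $\|z-v-h\|\le2r$, and
$$\langle F(v+h),z-v-h\rangle\ge\frac{5\Gamma}6-\frac\Gamma4-6aL_2r\ge\frac\Gamma{12}.$$
Thus $\langle Fz,z-v-h\rangle\ge0$. Taking the supremum over $h$ yields
$$\langle Fz,z-v\rangle\ge3a\|Fz\|.\tag{5}$$

Next define
$$m=v+s(x-v),\qquad w=m-sDe,\qquad E=\operatorname{span}\{Fv,Fw\}.$$
These do not depend on $z$. The vector $x-v-De$ is the component of $x-v$ orthogonal to $e$. Therefore $w-v\perp Fv$ and $\|w-v\|\le sr$.

Now let $h\perp E$ with $\|h\|\le s\sqrt{rD}$, and put $w'=w+h$. Since $\langle Fv,w'-v\rangle=0$, pseudomonotonicity gives $\langle Fw',w'-v\rangle\ge0$. Lipschitz continuity gives
$$\|Fw'-Fv\|\le2L_2sr\le\frac\rho2,\qquad\langle Fw',h\rangle=\langle Fw'-Fw,h\rangle\le L_2s^2rD\le\frac{s\Gamma}4.$$
Take the inner product of $Fw'$ with the identity
$$s(z-w')=(1-s)(w'-v)+sDe+s(z-x)-h.$$
The result is
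$$s\langle Fw',z-w'\rangle\ge sD\,\frac\rho2-s\,\frac{3\rho}2\,\frac D6-\frac{s\Gamma}4=0.$$
A second application of pseudomonotonicity gives $\langle Fz,z-w'\rangle\ge0$. Since $w'=m-3ae+h$ and $s\sqrt{rD}=3b$, the supremum over $h$ yields
$$\langle Fz,z-m\rangle\ge3b\operatorname{dist}(Fz,E)-3a\|Fz\|.\tag{6}$$
For $q=(2v+m)/3$, inequalities (5) and (6) imply (4). ∎

The procedure does not know $E$. The next lemma shows that, nevertheless, the smaller margin $a$ enters its analysis only through a logarithm.

**Lemma 3.2.** *Let $K=\operatorname{Cut}(x,\delta,T)$ satisfy $\operatorname{dist}(x,K)\le\delta\le r$. Suppose that (4) holds whenever $\|z-x\|\le3\delta$, for some $a,b>0$, some $q\in C$ with $\|q-x\|\le r$, and some subspace $E$ of dimension one or two. If $b\sqrt T\ge10r$, then*
$$\sqrt T\le16\ln\Big(1+\frac{9r^2\sqrt T}{a^2}\Big).\tag{7}$$

*Proof.* For $u\in C$, put $\Phi_t=\|z_t-u\|_{V_t}^2$ and $s_t=\langle g_t,z_t-u\rangle$. We have
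$$V_t\ge I,\qquad\|g_t\|_{V_{t+1}^{-1}}\le\|g_t\|_{V_t^{-1}}=1,\qquad|s_t|\le\sqrt{\Phi_t}.$$
Nonexpansiveness of the projection in the norm $\|\cdot\|_{V_{t+1}}$ gives
$$\Phi_{t+1}\le\Phi_t+\beta s_t^2-2\gamma s_t+\gamma^2.\tag{8}$$

Suppose that $u\in K$ and $\|u-x\|\le2\delta$. Then $s_t\ge0$. Moreover, $\Phi_t\le5\delta^2$ implies $\beta s_t\le3\beta\delta=\gamma$. Since $T\gamma^2=\delta^2$, induction shows that every performed step satisfies
$$\Phi_{t+1}+\gamma\sum_{i=1}^ts_i\le\|x-u\|^2+t\gamma^2\le5\delta^2.\tag{9}$$

Apply (9) first with $u=\bar u:=P_Kx$. All generated points satisfy $\|z_t-\bar u\|\le\sqrt2\,\delta$, and hence $\|z_t-x\|\le3\delta$. By (4), all $T$ steps are performed and $q\in K$.

Now apply (9) with $u=(1-\delta/r)\bar u+(\delta/r)q$. This point belongs to $K$ and satisfies $\|u-x\|\le2\delta$. For it, $s_t\ge(\delta/r)\langle g_t,z_t-q\rangle$. Since $g_t$ is a positive multiple of $Fz_t$, (4) yields
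$$a\sum_{t=1}^T\|g_t\|+b\sum_{t=1}^T\operatorname{dist}(g_t,E)\le5r\sqrt T.\tag{10}$$

Let $W_t=V_t^{-1}$. Fix an orthonormal basis $\{e_i\}$ of $E$, and let $X_t$ be the matrix $(\langle W_te_i,e_j\rangle)$. The Sherman–Morrison formula gives
$$W_{t+1}=W_t-\frac\beta{1+\beta}\,W_tg_t\otimes W_tg_t.$$
With $c_t=(\langle W_tg_t,e_i\rangle)_i$ and $\pi_t=c_t^{\top}X_t^{-1}c_t$, it follows that
$$\det X_{t+1}=\Big(1-\frac{\beta}{1+\beta}\pi_t\Big)\det X_t.$$
The number $\pi_t$ is the squared $W_t$-norm of the $W_t$-orthogonal projection of $g_t$ onto $E$. Since $\|g_t\|_{W_t}=1$ and $W_t\le I$,
$$1-\pi_t=\min_{f\in E}\|g_t-f\|_{W_t}^2\le\min\{1,\operatorname{dist}(g_t,E)^2\}\le\operatorname{dist}(g_t,E).$$
By (10) and $b\sqrt T\ge10r$, we obtain $\sum_t\pi_t\ge T/2$. Also $\beta/(1+\beta)\ge1/(4\sqrt T)$ and $\det X_1=1$. Therefore
$$\|V_{T+1}\|^{-2}\le\det X_{T+1}\le\exp(-\sqrt T/8).$$
On the other hand, (10) gives
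$$\|V_{T+1}\|\le1+\beta\Big(\sum_t\|g_t\|\Big)^2\le1+\frac{9r^2\sqrt T}{a^2}.$$
The last two estimates prove (7). ∎

**Theorem 3.1.** *Assume (C1)–(C3), and put $p^*=P_Su_0$ and $d=\|u_0-p^*\|$. Algorithm 1 outputs an infinite sequence $\{x_k\}\subset C$ with the following properties.*

*(i) Up to the output of $x_k$, it uses at most $2d^28^k+3\cdot4^k$ values of $F$. It uses at most $d^24^k+k+1+\log_2(1+4L_1)$ resolvents of $B$, each accompanied by at most two values of $A$.*

*(ii) For all $k\ge18$ and $R\ge\max\{1,d\}$,*
$$\operatorname{Res}(x_k)\le18(1+L_1)2^{-k},\qquad\operatorname{Gap}_R(x_k)\le1440R\,(2L_2R+\|Fu_0\|)\,2^{-k}.$$

*(iii) $x_k\to p^*$.*

*In particular, for such $R$, the latest output after $N$ operator and resolvent evaluations satisfies $\operatorname{Err}_R=O(N^{-1/3})$. The constant depends only on upper bounds for $L_1$, $L_2$, $R$ and $\|Fu_0\|$.*

*Proof.* (i) The step $\lambda$ is halved only if $\lambda L_1>1/2$. Hence $\lambda\ge1/(1+4L_1)$ throughout, and there are at most $\log_2(1+4L_1)$ halvings in total. At the end of Step 1,
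$$\frac h\lambda\in(A+B)y,\qquad\langle h,u_n-y\rangle\ge\tfrac12\|u_n-y\|^2,\qquad\|h\|\le\tfrac32\|u_n-y\|.\tag{11}$$
If $C_n$ is defined in Step 1, monotonicity of $A+B$ gives $S\subset C_n$, and (11) gives
$$\operatorname{dist}(u_n,C_n)\ge\tfrac13\|u_n-y\|>\varepsilon.$$
If $C_n$ is defined in Step 2, then $S\subset C_n$ and $\operatorname{dist}(u_n,C_n)>\delta\ge\varepsilon$.

We have $Q_0=H$. If $S\subset Q_n$, then $u_{n+1}\in C$ is well defined, $\|u_{n+1}-u_0\|\le d$, and the projection inequality gives $S\subset Q_{n+1}$. Since $u_{n+1}\in Q_n$,
$$\|u_{n+1}-u_0\|^2\ge\|u_n-u_0\|^2+\|u_{n+1}-u_n\|^2.$$
Consequently,
$$\sum_n\operatorname{dist}(u_n,C_n)^2\le\sum_n\|u_{n+1}-u_n\|^2\le d^2.\tag{12}$$
Thus Step 3 is executed at most $d^24^k$ times at the levels $0,\dots,k$. This shows that every $x_k$ is output, and proves the count of resolvents.

Consider an execution of Step 2 at a level $j\le k$ that defines $C_n$ at the scale $\delta$. Since $\delta\ge2^{-j}$, the number of values of $F$ that it uses is at most
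$$2\delta\,4^j\le2\delta^28^j\le2\cdot8^k\operatorname{dist}(u_n,C_n)^2.$$
The execution that outputs $x_j$ uses at most $2\cdot4^j$ values. Summing these bounds and using (12) proves (i).

(ii) Let $x=x_k$ and $\varepsilon=2^{-k}$. In the preceding Step 1 we had $\|x-y\|\le3\varepsilon$. By (11), $y=J(y+h/\lambda)$. Lemma 2.1 therefore gives
$$\operatorname{Res}(x)\le\|x-y\|+\|y-Jy\|\le\|x-y\|+\frac{\|h\|}\lambda\le18(1+L_1)\varepsilon.$$

Let $v\in C$ satisfy $\|v-u_0\|\le R$ and $\Gamma=\langle Fv,x-v\rangle>0$. Lemma 3.1 applies with $r=2R$ and $M=2L_2R+\|Fu_0\|$. In its notation, we claim that $a<60r\varepsilon$.

Suppose that $a\ge60r\varepsilon$. Then $D\ge12a\ge18\varepsilon$. Let $\delta$ be the largest number in $\{\varepsilon,2\varepsilon,4\varepsilon,\dots,1\}$ with $\delta\le D/18$, and put $T=\delta/\varepsilon^2$. Since $D\le r$ and $r\ge1$,
$$\delta\ge\min\Big\{1,\frac D{36}\Big\}\ge\frac D{36r},\qquad b^2T=\frac{a^2r\delta}{D\varepsilon^2}\ge\frac{a^2}{36\varepsilon^2}\ge100r^2.$$
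Because $x$ was output, $K=\operatorname{Cut}(x,\delta,T)$ satisfies $\operatorname{dist}(x,K)\le\delta$. Also $3\delta\le D/6$, so Lemma 3.2 applies.

Now $T\ge1/\varepsilon\ge2^{18}$, and hence $9r^2/a^2\le T^2/400$. For $\tau=\sqrt T\ge512$, inequality (7) gives
$$\tau\le16\ln(1+\tau^5/400)\le80\ln\tau.$$
This is impossible, since $80\ln512<500$ and $\tau/\ln\tau$ increases on $[512,\infty)$. The claim follows. Thus $\Gamma=12Ma<1440RM\varepsilon$, which proves (ii).

(iii) Let $\bar x\in C$ be a weak cluster point of the bounded sequence $\{x_k\}$. Since $R$ in (ii) may be arbitrarily large, $\langle Fv,\bar x-v\rangle\le0$ for every $v\in C$. Lemmas 2.1 and 2.2 give $\bar x\in S$. As $\|\bar x-u_0\|\le d$, we have $\bar x=p^*$. Hence $x_k\rightharpoonup p^*$, and
$$\|x_k-p^*\|^2\le2d^2-2\langle x_k-u_0,p^*-u_0\rangle\to0.$$

Finally, by (i), $x_k$ is available after $O(8^k)$ evaluations. Together with (ii), this gives the last assertion. ∎

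We now show that the exponent $1/3$ cannot be increased, even if the inclusion merely describes a known hyperplane.

A *method with $N$ evaluations* chooses points $z_1,\dots,z_N$, receives $Fz_i$ after choosing $z_i$, and returns a point $z_{N+1}$. Each point is a measurable function of a random seed and of the earlier answers. The method knows $A$, $B$ and $C$, and its memory and other computations are unrestricted.

**Theorem 3.2.** *Let $H=C=\ell^2$, with orthonormal basis $f_0,f_1,\dots$. Let $u_0=0$, $A=0$ and $B=N_{f_0^\perp}$. For every $N\ge1$ and every method with $N$ evaluations, there is a pseudomonotone $6$-Lipschitz mapping $F:H\to H$ with $S\neq\emptyset$, $\operatorname{dist}(u_0,S)\le2$ and $\|Fu_0\|\le1$ such that*
$$\operatorname{Err}_2(z_{N+1})\ge\frac1{400\,N^{1/3}}$$
*with probability at least $1/2$.*

*Proof.* **Step 1: a partially defined operator.** Put
$$\varepsilon=\frac{N^{-1/3}}{100},\qquad\omega=\varepsilon^5,\qquad b_i=\frac1{\sqrt N}\Big(1-\frac i{2N}\Big)\quad(1\le i\le N).$$
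The vector $b=(b_i)$ satisfies $\|b\|\le1$, $b_N=500\varepsilon^{3/2}$ and $b_i-b_{i+1}>3\omega$. For $\tau>0$ and $x\in\mathbb R^N$, let
$$\Lambda=\Big\{\mu\in\mathbb R_+^N:\sum_i\mu_i\le\sqrt\varepsilon\Big\},\qquad m_\tau(x)=P_\Lambda\Big(\frac{b-x}\tau\Big).$$
For $m=m_\tau(x)$, the projection inequality reads
$$\langle m,b-x\rangle\ge\langle\mu,b-x\rangle+\tau\langle m,m-\mu\rangle\qquad\forall\mu\in\Lambda.\tag{13}$$
If $m'=m_{\tau'}(x')$, adding two instances of (13) gives
$$\langle m-m',x'-x\rangle\ge\langle m-m',\tau m-\tau'm'\rangle.\tag{14}$$

Write the points of $\mathbb R^{N+3}$ as $\zeta=(x,\xi,\eta,t)$, and set
$$p=(b,1,0,0),\qquad v=(b,0,1,1),$$
$$Z_1=\{\zeta:\ |x_N|,|\xi|,|\eta|\le\omega\},\qquad Z_2=\{\zeta:\ \|\zeta-v\|\le\tfrac12\}.$$
The sets $\{p\}$, $Z_1$ and $Z_2$ are pairwise disjoint. Define $Gp=0$ and
$$G\zeta=\begin{cases}(-m_\omega(x),\ 0,\ 0,\ t-15\varepsilon),&\zeta\in Z_1,\\[2pt](-m_1(x),\ -10\varepsilon,\ (1+\varepsilon)\eta,\ t-2\eta-3\varepsilon),&\zeta\in Z_2.\end{cases}$$

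**Step 2: a monotone extension.** We claim that, for some $\kappa>0$,
$$\Psi:=\langle G\zeta'-G\zeta,\zeta'-\zeta\rangle\ge\kappa\|G\zeta'-G\zeta\|^2\tag{15}$$
on $\{p\}\cup Z_1\cup Z_2$. It suffices to find a constant in each of five cases. Differences are denoted by $\Delta$.

*(a) Both points lie in $Z_1$.* By (14), $\Psi\ge\omega\|\Delta m\|^2+(\Delta t)^2\ge\omega\|\Delta G\|^2$.

*(b) Both points lie in $Z_2$.* By (14),
$$\Psi\ge\|\Delta m\|^2+(\Delta t-\Delta\eta)^2+\varepsilon(\Delta\eta)^2.$$
This is a positive definite form in $(\Delta m,\Delta\eta,\Delta t)$, and $\Delta G$ is linear in these variables.

*(c) $\zeta\in Z_1$ and $\zeta'\in Z_2$.* The right side of (14) equals
$$\omega\|m-m'\|^2-(1-\omega)\langle m-m',m'\rangle\ge-\tfrac14\|m\|^2\ge-\tfrac\varepsilon4.$$
Put $s=t'-t-\eta'$. Using $|\xi'|\le\frac12$, $\frac12\le\eta'\le\frac32$ and $\varepsilon\le\frac1{100}$, we obtain
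$$\begin{aligned}
\Psi&\ge-\tfrac\varepsilon4-10\varepsilon(\xi'-\xi)+(1+\varepsilon)\eta'(\eta'-\eta)+(s-\eta'+12\varepsilon)(s+\eta')\\
&\ge s^2+12\varepsilon s+\varepsilon-2\omega\\
&\ge\tfrac12s^2+\varepsilon-72\varepsilon^2-2\omega\ \ge\ \tfrac12s^2+\tfrac\varepsilon4.
\end{aligned}$$
Here $\|\Delta G\|^2$ is at most a constant multiple of $1+s^2$.

*(d) $\zeta=p$ and $\zeta'\in Z_2$.* By (13) with $\mu=0$, we have $\langle m',b-x'\rangle\ge0$. Hence
$$\Psi\ge10\varepsilon(1-\xi')+(t'-\eta')^2-3\varepsilon t'\ge5\varepsilon-\tfrac92\varepsilon=\tfrac\varepsilon2,$$
and $G$ is bounded on $Z_2$.

*(e) $\zeta=p$ and $\zeta'\in Z_1$.* By (13) with $\mu=(0,\dots,0,\sqrt\varepsilon)$, we have $\langle m',b-x'\rangle\ge500\varepsilon^2-2\omega$. Therefore
$$\Psi\ge500\varepsilon^2-2\omega+t'(t'-15\varepsilon)\ge\varepsilon^2+\tfrac12(t'-15\varepsilon)^2,$$
while $\|\Delta G\|^2\le\varepsilon+(t'-15\varepsilon)^2$.

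This proves (15), which says that $I-2\kappa G$ is nonexpansive. By Lemma 2.3, $G$ extends to $\mathbb R^{N+3}$ with (15) preserved. The extension is monotone, and $\kappa G$ is nonexpansive.

**Step 3: the pseudomonotone operator.** Indices $0<j_1<\dots<j_{N+2}$ will be chosen in Step 4. Let $U:\mathbb R^{N+3}\to H$ be the linear isometry that sends the coordinate vectors of $x_1,\dots,x_N,\xi,\eta,t$ to $f_{j_1},\dots,f_{j_{N+2}},f_0$, respectively. Define
$$Fz=\chi(z)\,UG(U^*z),\qquad\chi(z)=\frac\kappa{2+\|z\|}+\max\Big\{0,\frac12-\|U^*z-v\|\Big\}.$$
Since $\chi>0$ and $UGU^*$ is monotone, $F$ is pseudomonotone.

The mapping $\kappa UGU^*$ is nonexpansive, and its norm at $z$ is at most $\|U^*z-p\|\le2+\|z\|$. Hence the first term of $\chi$ contributes a $1$-Lipschitz mapping to $F$. On $Z_2$, the mapping $G$ is $3$-Lipschitz and has norm at most $7/2$. The second term of $\chi$ vanishes unless $U^*z$ is interior to $Z_2$, so it contributes a $5$-Lipschitz mapping. Thus $F$ is $6$-Lipschitz.

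Moreover, $\|F0\|\le1$. Since $F(Up)=0$ and $Up\in f_0^\perp=\Omega$, we have $Up\in S$. Both $Up$ and $Uv$ have norm less than $2$.

**Step 4: choice of the indices.** Call $z\in H$ *$i$-small* if $|\langle z,f_j\rangle|\le\omega$ for all $j\ge j_i$.

Let $z$ be $i$-small with $i\le N$, and write $U^*z=(x,\xi,\eta,t)$. Then $U^*z\in Z_1$ and $\chi(z)=\kappa/(2+\|z\|)$. The coordinates of $m_\omega(x)$ have the form $\max\{0,(b_l-x_l)/\omega-\vartheta\}$ with a common $\vartheta\ge0$. If a coordinate with $l>i$ were positive, the $i$-th coordinate would exceed $(b_i-b_l-2\omega)/\omega>1$. This is impossible in $\Lambda$.

So $m_\omega(x)$ is supported in the first $i$ coordinates. There it equals the projection $\mu$ of $((b_l-x_l)/\omega)_{l\le i}$ onto $\Lambda\cap\mathbb R^i$. Consequently $Fz=F_iz$, where
$$F_iz:=\frac\kappa{2+\|z\|}\Big((t-15\varepsilon)f_0-\sum_{l\le i}\mu_lf_{j_l}\Big).$$
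This formula defines a continuous mapping $F_i$ on all of $H$ that involves only the indices $j_1,\dots,j_i$.

Simulate the method by answering its $i$-th query with $F_iz_i$. The random vector $z_i$ is then determined by $j_1,\dots,j_{i-1}$ and the seed. For every seed, its coordinates tend to zero. We can therefore choose $j_1,\dots,j_{N+1}$ successively so that each $z_i$ fails to be $i$-small with probability at most $1/(2N+2)$. Put $j_{N+2}=j_{N+1}+1$.

With probability at least $1/2$, every $z_i$ is $i$-small. On this event, the simulated run coincides with the run on $F$.

**Step 5: the error.** On the same event, $U^*z_{N+1}=(x,\xi,\eta,t)$ satisfies $|\xi|,|\eta|\le\omega$. Since $m_1(b)=0$,
$$\begin{aligned}
\langle Gv,U^*z_{N+1}-v\rangle&=-10\varepsilon\xi+(1+\varepsilon)(\eta-1)-(1+3\varepsilon)(t-1)\\
&\ge2\varepsilon-2\omega-2|t|.
\end{aligned}$$
We have $\operatorname{Res}(z_{N+1})=|t|$. If $|t|<\varepsilon/4$, the last expression is at least $\varepsilon$. As $\chi(Uv)\ge1/2$, the test point $Uv$ then gives $\operatorname{Gap}_2(z_{N+1})\ge\varepsilon/2$. In either case, $\operatorname{Err}_2(z_{N+1})\ge\varepsilon/4$. ∎

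The last result explains why scheme (3) had to be changed.

**Proposition 3.1.** *There are data satisfying (C1)–(C3), and parameters admissible in [3], for which no weak cluster point of the sequence generated by (3) belongs to $VI(C,F)$, although $\|w_n-z_n\|\to0$.*

*Proof.* Take $K_1,K_2,\bar x$ from Lemma 2.4, and put $W=\frac12(P_{K_1}+P_{K_2})$. Since $\{W^n\bar x\}$ is not Cauchy, there is $c>0$ such that no sequence within termwise distance $c$ of it converges in norm. In $H=\ell^2\times\mathbb R$, let
$$A=0,\qquad B=N_{K_1\times\mathbb R},\qquad C=K_2\times[-1,\infty),\qquad F(x,t)=(0,g(x)),$$
where a positive $1$-Lipschitz function $g$ will be chosen below. For any such $g$, (C1)–(C3) hold and $VI(C,F)=K_2\times\{-1\}$.

Start (3) from $u_{-1}=u_0=u_1=(\bar x,0)$, with $\theta_n=1/2$ and $\xi_1=1$. Write $u_n=(x_n,t_n)$ and $w_n=(x_n',t_n')$. Whatever $g$ and the step sizes are, $x_{n+1}=Wx_n'$. Choose $\alpha_n=\beta_n\in(0,10^{-n}]$ successively so that $\|x_n'-x_n\|\le2^{-n}c$. Nonexpansiveness of $W$ gives $\|x_{n+1}-W^n\bar x\|\le c$, so $\{x_n\}$ does not converge in norm.

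For $p\in K_1\cap K_2$,
$$\|x_{n+1}-p\|^2\le\|x_n'-p\|^2-\tfrac12\sum_{i=1}^2\|x_n'-P_{K_i}x_n'\|^2.$$
Hence $\|x_n-p\|$ converges and $x_n'-P_{K_i}x_n'\to0$. A norm cluster point of $\{x_n'\}$ or of $\{P_{K_2}x_n'\}$ would thus belong to $K_1\cap K_2$ and be the norm limit of $\{x_n\}$. So there is none, and the $1$-Lipschitz function
$$g(x)=\inf_{n\ge1}\big(10^{-n}+\min\{\|x-x_n'\|,\|x-P_{K_2}x_n'\|\}\big)$$
is positive everywhere.

Suppose that $|t_j|\le1/2$ for all $j\le n$. Then $|t_n'-t_n|\le10^{-n}$ and $t_n'-\xi_ng(x_n')>-1$. Consequently,
$$t_{n+1}=t_n'-\tfrac12\xi_ng(P_{K_2}x_n'),\qquad|t_{n+1}-t_n|\le2\cdot10^{-n}.$$
By induction, $|t_n|\le2/9$ for all $n$. No weak cluster point can therefore have last coordinate $-1$. Finally, $\|w_n-z_n\|\le\|x_n'-P_{K_2}x_n'\|+10^{-n}\to0$. ∎

**Remark 3.1.** These results compare with Theorem 3.1 of [3] as follows.

(i) The problem and assumptions are the same. Under them, scheme (3) can fail, whereas Algorithm 1 converges in norm to the identified point $P_Su_0$.

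(ii) The convergence comes with an explicit dimension-free error bound. None of the weak continuity conditions of [4, 5, 6] is needed.

(iii) The order of this bound is optimal among all methods that access $F$ through its values, including those with any inertia, weights or step size rule.

**Remark 3.2.** An iteration of Algorithm 1 is more expensive than one of (3). It solves strongly convex quadratic programs over $C$, some with extra linear constraints, and its storage grows with $k$. A fixed number of stored vectors suffices at the price of a slower rate.

To see this, replace Step 2 by one run of the procedure with $\beta=0$, $\delta=\varepsilon$ and $T=\varepsilon^{-2}$. If some $z_t$ satisfies $\|z_t-u_n\|>3\varepsilon$, go to Step 3 with
$$C_n=\{u\in C:\|z_t-u\|^2\le\|u_n-u\|^2+\varepsilon^2\}.$$
Otherwise output $u_n$. By (8), $S\subset C_n$, and the triangle inequality gives $\operatorname{dist}(u_n,C_n)>\varepsilon$.

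At an output, use the notation of the proof of Theorem 3.1(ii). Either $D<18\varepsilon$, or (4) and the sum of (8) with $u=q$ give $2a\le6r\varepsilon+\varepsilon^2$. In both cases $\Gamma=O(\varepsilon)$. By (12), $x_k$ costs $O(16^k)$ evaluations. This variant thus converges in norm to $p^*$, with $\operatorname{Err}_R=O(N^{-1/4})$.

## 4. Conclusions

Under (C1)–(C3), a hybrid Tseng algorithm finds the nearest common solution of (1) and (2) in norm, without weak continuity or knowledge of the Lipschitz constants. When accuracy is measured by the inclusion residual and the restricted dual gap, and cost by operator and resolvent evaluations, the optimal dimension-free rate is $N^{-1/3}$. Taking $A=B=0$ gives the same upper bound for a single pseudomonotone Lipschitz variational inequality. Our lower bound uses both problems, so it does not determine the optimal exponent in that special case.
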